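# Arbitrary learners with arm- and context-dependent delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the delayed conversion model, a positive reward is reported after a random delay and a zero reward is never reported. When the delay distribution is unknown and varies with the action, algorithms have been designed for one learning problem at a time. We show that the delays can be handled once, for all problems. We construct a filter that sits in front of an arbitrary learner and imitates a game in which each conversion is kept with probability $1/2$ and shown after a fixed lag. Every high-probability guarantee of the learner in that game, in any environment, remains valid with $\log(1/\delta)$ replaced by $2\log(1/\delta)+\Gamma$. For tails of unknown index $\alpha$, and a model of log-size $H\le T$ for the probability of an early report, $\Gamma=\widetilde O(H+H^{2\alpha}T^{1-2\alpha})$. No filter does better, up to logarithmic factors. For arm-dependent delays, all almost-sure guarantees can be preserved if and only if the tail bound is square-summable. We also show that the minimax regret against $S$-piece sequences of $K$ arms, with adversarial rewards, is $\widetilde\Theta(\sqrt{SKT}+(S\wedge K)^\alpha T^{1-\alpha})$.

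## 1 Introduction

A system that optimizes purchases hears about a sale some time after the recommendation that caused it, and never hears about a sale that did not happen. The waiting time depends on the product and on the customer (Chapelle, 2014), and it can be heavy-tailed (Vernade et al., 2020a). A slow product therefore looks like a bad one.

Manegueu, Vernade, Carpentier and Valko (2020) isolated this difficulty in the stochastic $K$-armed bandit. Under the tail bound $\mathbb P(D>n)\le n^{-\alpha}$, they obtained regret $\widetilde O(\sqrt{KT}+K^\alpha T^{1-\alpha})$, with a change of regime at $\alpha=1/2$. Their algorithm lets old observations mature, which helps because the mean rewards never change. In applications, rewards depend on contexts and change over time, and one also wants valid confidence intervals, stopping rules and constraints.

We ask whether censored delays can be *separated from the learning problem*. Is there a single procedure that removes their effect, whatever the learner, the environment and the guarantee? Such a procedure has to learn the delays while an unknown and growing number of reports is in transit. It also has to do so on the contexts and actions that the learner and the environment happen to choose.

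**Contributions.** We answer this question and determine the price of the separation.

- We give a filter, `Equalizer`, that transfers *every high-probability guarantee of every learner* from a game with a fixed lag and uniform thinning to the censored game (Theorems 2 and 4). The delays may depend on the context and on the action. The filter needs a bound on the median delay and a model for the probability of an early report. It needs no knowledge of the tails.
- We prove that its cost is *optimal for every tail bound*, up to logarithmic factors (Theorem 3).
- For arm-dependent delays we prove an *exact dichotomy*. All almost-sure guarantees can be transferred if and only if the tail bound is square-summable (Theorem 5). The threshold $\alpha=1/2$ is thus a property of the feedback itself.
- We determine the *minimax switching regret* with adversarial rewards (Theorem 6 and Corollary 2). The price of the delays grows with the number of distinct arms that the comparator uses, however often it switches among them.

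## 2 Online learning with delayed conversions

We use the feedback model of Manegueu et al. (2020), up to a one-round shift in timing, and remove all assumptions on the rewards.

> **for** $t=1,2,\dots$
> - the environment shows a context $x_t$ and the learner picks an action $a_t$; set $z_t=(x_t,a_t)$
> - the environment picks an outcome $C_t\in[0,1]$
> - a delay $D_t\in\{0,1,\dots,\infty\}$ is drawn, whose law given everything so far is $\mathcal D(z_t)$
> - if $C_t>0$, the report $(t,C_t)$ reaches the learner at the end of round $t+D_t$
>
> *Figure 1: The censored game.*

An *environment* is any rule that produces contexts and outcomes from a private random seed and the preceding contexts, actions and outcomes. Stochastic bandits, adaptive adversaries and Markov decision processes are examples. A round with $C_t>0$ is a *conversion*. The distributions $\mathcal D(z)$ are unknown, and $\tau_z$ denotes their CDFs.

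**Assumption 1** (window). An integer $m\ge1$ is known such that $\tau_z(m)\ge1/2$ for all $z$.

We call $J_t=D_t-m$ the *excess delay*, and we call a conversion *prompt* if $J_t\le0$. The tails are measured by
$$\varphi(j)=\sup_z\ \mathbb P_{D\sim\mathcal D(z)}(D\ge m+j),\qquad j\ge1 .$$
They are *$\alpha$-polynomial* if $\varphi(j)\le j^{-\alpha}$ for all $j$. The bound $\mathbb P(D>n)\le n^{-\alpha}$ implies both this property and Assumption 1, for every $m\ge2^{1/\alpha}$. In particular, $m=\lceil\log T\rceil$ works for every fixed $\alpha$ once the horizon $T$ is large.

Following actuarial usage, we call $h^\star(z)=1/\tau_z(m)\in[1,2]$ the *development factor*.

**Assumption 2** (model for prompt reports). A finite class $\mathcal H$ of $[1,2]$-valued functions is known, and some $h^\circ\in\mathcal H$ satisfies $\sup_z|h^\circ(z)-h^\star(z)|\le T^{-1/2}$.

If the delays depend only on one of $K$ arms, this holds automatically, with a grid of log-size $O(K\log T)$. A Lipschitz model with $d$ bounded parameters gives log-size $O(d\log T)$. The delay distributions are unrestricted beyond the window.

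**The thinned game.** The *thinned game with rate $\rho$ and lag $m$* has the same environment and no random delays. At the end of round $t+m$ the learner receives $Y_t=\xi_tC_t$, where the $\xi_t$ are fresh Bernoulli$(\rho)$ variables. Unless stated otherwise, $\rho=1/2$.

**Filters.** A *filter* with lag $m$ observes the contexts, actions and reports of the censored game. At the end of round $t+m$ it hands a number $Y_t\in[0,1]$ to a *base learner*. The base learner chooses the actions using only the contexts, these numbers and its own seed. With a finite horizon, we let the clock run $m$ more rounds so that $Y_T$ is defined.

The *trajectory* consists of the two seeds and the sequence $(x_t,a_t,C_t,Y_t)_t$. We write $\mathbf P$ for its law under the filter and $\mathbf Q$ for its law in the thinned game.

**Definition 1.** A filter has *cost $\Gamma$ at level $\delta$* if, for every environment, every base learner and every event $A$ on the trajectory,
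$$\mathbf P(A)\le\delta+\sqrt{e^{\Gamma}\,\mathbf Q(A)} .$$

A guarantee that fails with probability at most $\delta^2e^{-\Gamma}$ in the thinned game then fails with probability at most $2\delta$ in the censored game. The guarantee may refer to the true outcomes $C_t$, including those that are never reported.

**Remark 1.** In the thinned game, $2Y_t$ is a bounded unbiased estimate of $C_t$, available after a fixed lag. This game is also a special case of the models of Vernade et al. (2017, 2020a), with one known delay distribution shared by all actions.

## 3 Related work

**Reductions for delayed feedback.** Weinberger and Ordentlich (2002) handle a fixed lag by interleaving copies of a learner. Joulani et al. (2013) give general reductions, and Ryabchenko et al. (2026) give a delay-adaptive one for convex optimization. Lancewicki et al. (2021) point out that one may keep only the feedback that arrives before the median delay. These arguments require the learner to recognize missing feedback. Under censoring, keeping only the early reports multiplies each mean reward by its own unknown factor.

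**Bandits with observed delays.** Adversarial rewards are treated by Zimmert and Seldin (2020) for arm-independent delays, and by van der Hoeven and Cesa-Bianchi (2022) for arm-dependent delays. They allow adversarial delays, but zero rewards are reported too. On random delays of index $\alpha<1$, their bounds have order $T^{1/(1+\alpha)}$ and $T^{1-\alpha/2}$ respectively. We obtain $T^{1-(\alpha\wedge1/2)}$, which is smaller for every $\alpha<1$. Recent stochastic results include Schlisselberg et al. (2026) for linear bandits and Han (2026) for reward-dependent delays.

**Bandits with partially observed delays.** Vernade et al. (2017) assume one known delay distribution. Vernade et al. (2020a) allow it to be unknown, but still common to all actions. The closest work to ours is Manegueu et al. (2020), and all our lower bounds build on their pair of indistinguishable arms. Lancewicki et al. (2021) treat stochastic bandits with general reward-dependent delays. Vernade et al. (2020b) study non-stationarity when intermediate observations are available.

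**Tools.** Rescaling early counts is the chain-ladder method of claims reserving (Mack, 1993), and related reweightings are used in conversion prediction (Ktena et al., 2019). Our estimator is a form of exponential weights (Vovk, 1990). The change of measure is of the type introduced by Kakutani (1948) and by Kabanov, Liptser and Shiryaev (1977). Section 7.1 combines a standard one-step bias correction with the viewpoint of Bernoulli factories (Keane and O'Brien, 1994). To our knowledge, the reduction, the delay-dependent clipping behind it, and the characterization of its cost are new.

## 4 The `Equalizer` algorithm

If $h^\star$ were known, we could forward each prompt conversion with probability $h^\star(z_t)/2$ and reproduce the thinned game exactly. `Equalizer` uses a prediction $\hat h_t\in[1,2]$ instead. Throughout,
$$\ell=\log\frac{8T^3}{\delta},\qquad H=\log|\mathcal H|+\ell,\qquad L=\Big\lceil \frac TH\Big\rceil,\qquad B^\star=1\vee\max_{1\le j\le L}j\,\varphi(j)^2 .$$

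**A score for development factors.** Let $N_t=\mathbf 1\{C_t>0\}$ and
$$b_t(h)=N_t\,(h(z_t)-\hat h_t),\qquad e_t=N_t\,(h^\star(z_t)-\hat h_t).$$
The score of a candidate $h$ in round $t$ is
$$X_t(h)=b_t(h)-\mathbf 1\{J_t\le0\}\Big(b_t(h)\hat h_t+\tfrac12b_t(h)^2\Big).$$
It vanishes when $C_t=0$, and otherwise it can be computed once the report arrives. Writing $g_t=\tau_{z_t}(m)=1/h^\star(z_t)$, its mean over the delay is
$$g_t\Big(b_t(h)e_t-\tfrac12b_t(h)^2\Big),\tag{1}$$
which is largest when $h(z_t)=h^\star(z_t)$.

**Clipping late reports.** With heavy tails, polynomially many scores can be missing at any time, so the weights we can compute may be far from the correct ones. We therefore limit the influence of a report according to how late it is. For a parameter $B\ge1$, let
$$\lambda(j)=\big(1\wedge32\sqrt{B/j}\big)\,\mathbf 1\{j\le L\}.$$
The *clipped score* $G_t(h)$ equals $X_t(h)$ if $J_t\le0$. Otherwise it is the projection of $X_t(h)=b_t(h)$ onto $[-\lambda(J_t),\lambda(J_t)]$.

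> **Algorithm 1: `Equalizer`**
>
> **Input:** $m,\mathcal H,T,\delta,B$. Set $\eta=1/(2^{10}B\ell)$.
>
> At the end of round $t+m$, for $t=1,\dots,T$:
> 1. Set $w_t(h)\propto\exp\big(\eta\sum_{s<t}G_s(h)\mathbf 1\{J_s\le t-s\}\big)$. This sum involves only reports that have arrived.
> 2. Set $\hat h_t=\sum_hw_t(h)h(z_t)$.
> 3. If round $t$ has been reported, output $Y_t=C_t$ with probability $\hat h_t/2$. In all other cases output $Y_t=0$.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $B\ge B^\star$. For every environment and base learner, with probability at least $1-\delta/2$,*
$$\sum_{t=1}^Te_t^2\le2^{15}BH\ell .$$

The proof is in Appendix A and rests on two properties of the clipping. First, a candidate at distance $|b|$ from the prediction is clipped only for delays beyond the order of $B/b^2$, or beyond $L$. The resulting bias is essentially a small multiple of $b^2$, which the quadratic term in (1) absorbs. Second, the reports in transit have total influence about $\sum_j\lambda(j)\varphi(j)=O(B\log T)$, *uniformly over $\mathcal H$*. The computable weights therefore stay within a constant factor of the correct ones.

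## 5 Analysis of `Equalizer`

The next lemma, proved in Appendix B, turns squared errors into a comparison of trajectories.

**Lemma 1.** *Suppose that $Y_t=\xi_tC_t$, where the bits $\xi_t$ are adapted to a filtration $(\mathcal F_t)$ and the seeds are $\mathcal F_0$-measurable. For $\rho\in(0,1)$, let*
$$p_t=\mathbb P(\xi_t=1\mid\mathcal F_{t-1}),\qquad\chi=\sum_tN_t\frac{(p_t-\rho)^2}{\rho(1-\rho)} ,$$
*and let $\mathbf Q$ refer to the thinned game with rate $\rho$. For a finite or infinite horizon, every event $A$ on the trajectory and every $\Gamma\ge0$,*
$$\mathbb P(A,\ \chi\le\Gamma)\le\sqrt{e^\Gamma\,\mathbf Q(A)} .$$

For `Equalizer`, $p_t=g_t\hat h_t/2$, so $\chi=\sum_tg_t^2e_t^2\le\sum_te_t^2$. Theorem 1 then gives the reduction.

**Theorem 2.** *Under Assumptions 1 and 2, `Equalizer` with $B\ge B^\star$ has cost $2^{15}BH\ell$ at level $\delta$.*

For $\alpha$-polynomial tails,
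$$B^\star H\le\begin{cases}H&\text{if }\alpha\ge1/2,\\ H+H^{2\alpha}T^{1-2\alpha}&\text{if }\alpha<1/2 .\end{cases}$$
For $\alpha\ge1/2$ and a parametric model the cost is thus polylogarithmic in $T$, although the mean delay may be infinite. We now show that the product $B^\star H$ cannot be improved, for any shape of the tails.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $m\ge1$ and $k\le T$, and let $\bar\varphi\ge0$ be nonincreasing with $\bar\varphi(1)=1/2$. There are $2^k$ assignments of delay distributions to $k$ arms, all with $\varphi\le\bar\varphi$, such that any filter with lag $m$ that has cost $\Gamma$ at level $1/4$ for each of them satisfies*
$$\Gamma\ge c\,k\max_{n\le T/k}n\,\bar\varphi(n)^2-3 .$$

The proof is in Appendix C. These assignments satisfy Assumption 2 with $|\mathcal H|=2^k$. Once $k$ exceeds $\ell$ and an absolute constant, Theorems 2 and 3 match up to a factor $O(\ell)$.

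## 6 Adaptation to the tails

`Equalizer` takes an upper bound on $B^\star$ as input. It can do without this bound, because the unclipped scores show when its predictions are poor.

> **Algorithm 2: `Adapt-Equalizer`**
>
> **Input:** $m,\mathcal H,T,\delta$. Start `Equalizer` with $B=1$ at round $t_0=1$.
>
> After producing $Y_t$, compute
> $$V(t_0,t)=\max_{h\in\mathcal H}\sum_{s=t_0}^tX_s(h)\mathbf 1\{J_s\le t-s\}.$$
> If $V(t_0,t)>2^{18}BH\ell$, double $B$, set $t_0=t+1$, and restart `Equalizer` on the rounds $s\ge t_0$. The base learner is not restarted.

**Theorem 4.** *Under Assumptions 1 and 2, and with no assumption on the tails, `Adapt-Equalizer` has cost $\Gamma=2^{24}B^\star H\ell$ at level $\delta$.*

The proof is in Appendix D. As an example, consider contextual bandits with $K$ actions and a finite policy class $\Pi$. An adaptive adversary picks $x_t$ and $r_t\in[0,1]^K$, and $C_t=r_t(a_t)$.

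**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $\Gamma$ be any upper bound on the cost in Theorem 4. Use as base learner $m+1$ interleaved copies of Exp4.P, with total failure probability $\delta^2e^{-\Gamma}/2$. With probability at least $1-2\delta$,*
$$\max_{\pi\in\Pi}\sum_{t=1}^T\big(r_t(\pi(x_t))-r_t(a_t)\big)=O\Big(\sqrt{mKT\big(\log(m|\Pi|/\delta)+\Gamma\big)}\Big).$$

*Proof.* Over $n$ rounds with $M$ experts, one of them uniform, Exp4.P has regret at most $6\sqrt{Kn\log(M/\delta')}$ with probability $1-\delta'$ (Beygelzimer et al., 2011). In the thinned game, apply this to each copy with the rewards $\xi_tr_t$, and sum by Cauchy–Schwarz. Azuma's inequality and a union bound over $\Pi$ allow us to replace $\xi_t$ by $1/2$. The stated bound thus fails with $\mathbf Q$-probability at most $\delta^2e^{-\Gamma}$, and Theorem 4 concludes. ∎

For $\alpha\ge1/2$ this is $\widetilde O(\sqrt{mKT(\log|\Pi|+H)})$, with adversarial contexts, adversarial rewards, and censored context-dependent delays.

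## 7 Sharper results for arm-dependent delays

In this section there are $K$ arms, and the delay distribution depends only on the arm. We use Assumption 1 but not Assumption 2.

### 7.1 Almost-sure guarantees

Take an infinite horizon. Every almost-sure statement about the thinned game carries over to the censored game exactly when $\mathbf P$ is absolutely continuous with respect to $\mathbf Q$, written $\mathbf P\ll\mathbf Q$. Such statements include consistency, pathwise regret rates and finiteness of stopping times.

A plug-in estimate from $k$ conversions has squared error of order $1/k$, which is not summable, so Lemma 1 does not suffice for it. We cancel the first-order error using conversions that are hidden from the base learner.

> **Algorithm 3** (run separately on each arm)
> 1. Label each round independently as a *probe*, with probability $3/4$, or as a *test*.
> 2. Scan the probe rounds in order. For $k=1,2,\dots$, advance to the next one that is a conversion with $J\le k$. Call this round $s_k$ and set $U_k=\mathbf 1\{J_{s_k}\le0\}$.
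> 3. Set $\tilde h_1=1$, and $\tilde h_k=1/\max\{\frac12,\frac1{k-1}\sum_{j<k}U_j\}$ for $k\ge2$.
> 4. If round $t$ is the $k$-th prompt test conversion and $s_k\le t-k$, output $Y_t=C_t$ with probability $\tilde h_k(2-\tilde h_kU_k)/4$. In all other cases output $0$.

This is a filter with lag $m$. Indeed, by the end of round $t+m$, every conversion from rounds $s\le t-k$ with $J_s\le k$ has been reported.

**Theorem 5.**

*(a) If Assumption 1 holds and $\sum_j\varphi(j)^2<\infty$, then Algorithm 3 satisfies $\mathbf P\ll\mathbf Q$ at rate $\rho=1/16$, for every environment and base learner.*

*(b) Let $\bar\varphi\ge0$ be nonincreasing with $\sum_j\bar\varphi(j)^2=\infty$. For every lag $m$, rate $\rho\in(0,1]$ and filter, there is a single arm with i.i.d. Bernoulli outcomes, satisfying Assumption 1 and $\varphi\le\bar\varphi$, for which $\mathbf P\not\ll\mathbf Q$.*

The proof is in Appendix E. The condition in (a) says that, on each arm, *the minimum of two independent delays has a finite mean*. For the bound $j^{-\alpha}$ it reads $\alpha>1/2$.

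### 7.2 Minimax regret with adversarial rewards

When the base learner tolerates adversarial rewards, the price of the delays can be made additive. Fix a table of rewards $r_t(i)\in[0,1]$ and let $C_t=r_t(a_t)$.

Among the conversions of arm $i$ in rounds before $t$, let $u_t(i)$ count the prompt ones, and let $v_t(i)$ count those reported by the end of round $t+m$. With $\ell'=\log(2KT)$, set
$$\hat h_t(i)=\min\Big\{2,\ \frac{v_t(i)}{u_t(i)}+6\sqrt{\frac{\ell'}{u_t(i)}}\Big\},\tag{2}$$
and $\hat h_t(i)=2$ if $u_t(i)=0$. The *optimistic filter* forwards a prompt conversion of round $t$ with probability $\hat h_t(a_t)/2$.

**Theorem 6.** *Let Assumption 1 hold and let $\Pi$ be a set of arm sequences. Suppose that with lag $m$, against every adaptive adversary with rewards in $[0,1]$, the base learner has expected regret at most $R_0$ with respect to each $\pi\in\Pi$. With the optimistic filter, every $\pi\in\Pi$ that uses at most $k$ distinct arms satisfies*
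$$\mathbb E\sum_{t=1}^T\big(r_t(\pi_t)-r_t(a_t)\big)\le2R_0+40\sqrt{KT\ell'}+4(2+\log T)\,k\sum_{j=1}^{\lceil T/k\rceil}\varphi(j)+2 .$$

**Corollary 2.** *Let $K\ge2$ and $SK\le T$. Under Assumption 1 with $\alpha$-polynomial tails, the minimax expected regret against sequences with at most $S$ constant pieces is*
$$\widetilde\Theta\Big(\sqrt{SKT}+(S\wedge K)^\alpha\,T^{1-\alpha}\Big),$$
*with constants depending on $\alpha$ and $m$. The algorithm does not use $\alpha$.*

Both proofs are in Appendix F.

## 8 Discussion

**Comparison to stochastic bandits.** With $K$ arms, $H=\widetilde O(K)$, and the bound $\sqrt{KT}+K^\alpha T^{1-\alpha}$ of Manegueu et al. (2020) is $\sqrt{T\Gamma}$ up to logarithms. Their change of regime at $\alpha=1/2$ occurs where the cost of imitating the thinned game becomes polynomial. Corollary 2 also explains their factor $K^\alpha$. It is unnecessary against a fixed arm, and it is necessary against comparators that visit all the arms.

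**Parameters of the algorithms.** Algorithms 2 and 3 and the optimistic filter use the window $m$ and nothing else about the tails. This is compatible with the impossibility theorem of Manegueu et al. (2020), which concerns algorithms that meet the bound $T^{1-\alpha}/8$ with that exact constant. A base learner that takes its confidence level as input, as in Corollary 1, still needs an upper bound on $\Gamma$. One such bound serves all $\alpha\ge1/2$.

**Limitations.** The delay distributions must be a fixed function of $z$, and independent of the size of a positive outcome. The second condition is vacuous for binary outcomes. `Equalizer` enumerates $\mathcal H$, so it is not efficient for large classes. We have not optimized the constants or the thinning rates. Theorem 3 concerns filters that work for all problems, so a method tailored to one problem may do better, as Theorem 6 does.

## 9 Conclusion

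Unknown censored delays can be handled separately from the learning problem. The price is $B^\star H$ up to logarithmic factors, and it can be attained without knowing the tails. For arm-dependent delays, square-summability of the tails is exactly what is needed to preserve all almost-sure guarantees. Efficient filters for parametric models, and the largest thinning rate achievable in Theorem 5, remain open.

## A Proof of Theorem 1

Let $\mathcal F_t$ be generated by the two seeds and by the delays and filter coins of rounds $s\le t$, whether or not these delays have been observed. Then $z_t$, $C_t$, $\hat h_t$, $b_t(h)$ and $e_t$ are $\mathcal F_{t-1}$-measurable. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. We use two elementary facts.

**(V)** If $Z_t$ is adapted, $\nu_t$ is predictable and $\mathbb E_te^{Z_t}\le e^{\nu_t}$, then with probability at least $1-e^{-x}$, $\sum_{s\le t}Z_s\le\sum_{s\le t}\nu_s+x$ for all $t$. This is Ville's inequality.

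**(M)** If $|Z|\le\frac32|b|$ for a constant $|b|\le1$, and $|\gamma|\le1/72$, then $\mathbb Ee^{\gamma Z}\le1+\gamma\mathbb EZ+|\gamma|b^2/32$. This follows from $e^x\le1+x+x^2$ on $[-1,1]$.

Both $|X_t(h)|$ and $|G_t(h)|$ are at most $\frac32|b_t(h)|$, so (M) applies to them conditionally.

**Step 1: the bias of clipping.** Fix $t$ and $h$ with $b=b_t(h)\ne0$. Clipping changes the score by at most $|b|$, and only if $J_t>x$, where $x=L\wedge(2^{10}B/b^2)\ge1$. Since $\lceil x\rceil\le L$ and $B\ge B^\star$, this event has conditional probability at most
$$\varphi(\lceil x\rceil)\le\sqrt{B/x}=\max\{|b|/32,\ \sqrt{B/L}\}.$$
With $\beta=32B/L$, it follows that $|\mathbb E_tG_t(h)-\mathbb E_tX_t(h)|\le b^2/32+\beta$. Combining this with (1), (M) and $g_t\ge1/2$ gives, for every $h$,
$$\mathbb E_te^{\eta G_t(h)}\le1+\eta\big(g_te_tb_t(h)-\tfrac18b_t(h)^2+\beta\big).\tag{3}$$

For $h^\circ$, write $b=e_t+r$ with $r^2\le1/T$. Then $be_t-b^2/2=(e_t^2-r^2)/2$ and $b^2\le2e_t^2+2r^2$, so
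$$g_t\big(be_t-\tfrac12b^2\big)-\tfrac1{16}b^2\ge\tfrac18e_t^2-\tfrac1T .\tag{4}$$
Hence
$$\mathbb E_te^{-\eta G_t(h^\circ)}\le\exp\big(-\eta(\tfrac18e_t^2-\tfrac1T-\beta)\big).\tag{5}$$

**Step 2: the reports in transit.** Let $\Omega_t=\sum_{s<t}\lambda(J_s)\mathbf 1\{J_s>t-s\}$, which is predictable. Fix $t$ and put $j=t-s+1$. The term of index $s$ lies in $[0,1]$ and has conditional mean at most $\lambda(j)\varphi(j)\le(32B/j)\mathbf 1\{j\le L\}$. These means sum to at most $32B\log L\le32B\ell$.

We apply (V), using $e^x\le1+(e-1)x$ on $[0,1]$, and take a union bound over $t$. With probability at least $1-Te^{-\ell}$,
$$\Omega_t\le56B\ell\quad\text{for all }t\le T.\tag{6}$$

**Step 3: the potential.** Let $\Phi_t=\sum_h\exp(\eta\sum_{s\le t}G_s(h))$. Let $W_t(h)\propto\exp(\eta\sum_{s<t}G_s(h))$ be the weights that include the reports in transit. The ratio $w_t(h)/W_t(h)$ lies between $e^{-2\eta\Omega_t}$ and $e^{2\eta\Omega_t}$.

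Suppose that $\Omega_t\le56B\ell$. Then $2\eta\Omega_t\le1/9$, so $|w_t(h)-W_t(h)|\le W_t(h)/8$. Put $\kappa^2=\sum_hW_t(h)b_t(h)^2$. The choice of $\hat h_t$ gives $\sum_hw_t(h)b_t(h)=0$, and therefore $|\sum_hW_t(h)b_t(h)|\le\kappa/8$. Averaging (3) under $W_t$,
$$\mathbb E_t\frac{\Phi_t}{\Phi_{t-1}}\le1+\eta\Big(\frac{|e_t|\kappa-\kappa^2}8+\beta\Big)\le\exp\big(\eta(\tfrac1{32}e_t^2+\beta)\big).\tag{7}$$

**Step 4: conclusion.** Apply (V) to $Z_t=\mathbf 1\{\Omega_t\le56B\ell\}\log(\Phi_t/\Phi_{t-1})$ using (7), and to $Z_t=-\eta G_t(h^\circ)$ using (5). Outside an event of probability $(T+2)e^{-\ell}\le\delta/2$, the bound (6) holds and
$$\eta\sum_t\big(\tfrac18e_t^2-\tfrac1T-\beta\big)-\ell\ \le\ \eta\sum_tG_t(h^\circ)\ \le\ \log\Phi_T\ \le\ \log|\mathcal H|+\ell+\eta\sum_t\big(\tfrac1{32}e_t^2+\beta\big).$$
Since $\beta T\le32BH$, we obtain $\frac3{32}\sum_te_t^2\le2H/\eta+64BH+1\le2113BH\ell$. This implies the theorem. ∎

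## B Proof of Lemma 1

First let the horizon $T$ be finite. Given the seeds, the trajectory is a deterministic function of the bits. Let $q_t$ be the probability of $A$ when the seeds and $\xi_1,\dots,\xi_t$ are fixed at their actual values and the later bits are independent Bernoulli$(\rho)$. Then $q_T=\mathbf 1_A$ and $\mathbb Eq_0=\mathbf Q(A)$.

If $N_t=0$, then $q_t=q_{t-1}$. If $N_t=1$, let $q^1$ and $q^0$ be the values of $q_t$ for $\xi_t=1$ and $\xi_t=0$, so that $q_{t-1}=\rho q^1+(1-\rho)q^0$. By Cauchy–Schwarz,
$$p_t\sqrt{q^1}+(1-p_t)\sqrt{q^0}\le\Big(\frac{p_t^2}\rho+\frac{(1-p_t)^2}{1-\rho}\Big)^{1/2}\sqrt{q_{t-1}}=\Big(1+\frac{(p_t-\rho)^2}{\rho(1-\rho)}\Big)^{1/2}\sqrt{q_{t-1}} .$$
With $\chi_t$ the partial sums of $\chi$, the process $\sqrt{q_t}\,e^{-\chi_t/2}$ is therefore a supermartingale. Hence
$$e^{-\Gamma/2}\,\mathbb P(A,\ \chi\le\Gamma)\le\mathbb E\sqrt{q_0}\le\sqrt{\mathbf Q(A)} .$$

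For an infinite horizon, this proves the inequality for events that depend on finitely many rounds. Both sides are continuous along monotone sequences of events, so the monotone class theorem extends it to all events. ∎

## C Proof of Theorem 3

Let $n$ attain the maximum and put $\varepsilon=\bar\varphi(n)$. Then $n\varepsilon^2\ge1/4$. For $\sigma\in\{0,1\}^k$, define arm $i$ as follows.

- If $\sigma_i=0$, its outcomes are Bernoulli$((1-\varepsilon)/2)$ and its delay is $0$.
- If $\sigma_i=1$, its outcomes are Bernoulli$(1/2)$. Its delay is $m+n$ with probability $\varepsilon$, and $0$ otherwise.

Then $\varphi\le\bar\varphi$. The base learner plays arm $i$ during the $i$-th block of $n$ rounds, and arm $k$ in any remaining rounds. Draw $\sigma$ uniformly.

In the thinned game, the outputs of block $i$ are i.i.d. Bernoulli with mean $(1-\varepsilon)/4$ or $1/4$, according to $\sigma_i$. Let $\hat\sigma_i$ be the likelihood ratio test between these two laws, applied to the indicators $\mathbf 1\{Y_t>0\}$ of the block. Let $A_\sigma$ be the event that $\hat\sigma_i\ne\sigma_i$ for at least $k/2$ indices.

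**Step 1: the censored game.** Each round is reported immediately with probability $(1-\varepsilon)/2$, whatever $\sigma$ is. No late report from block $i$ or after arrives by the end of round $in+m$, when the last output of block $i$ is due. So $\sigma_i$ is independent of $(\sigma_1,\dots,\sigma_{i-1},\hat\sigma_1,\dots,\hat\sigma_i)$. The errors are therefore independent fair coins, and $\mathbb E_\sigma\mathbf P_\sigma(A_\sigma)\ge1/2$.

**Step 2: the thinned game.** The Hellinger affinity of the two Bernoulli laws is at most
$$1-\tfrac18\big(1-\sqrt{1-\varepsilon}\big)^2\le1-\varepsilon^2/32 .$$
The errors are thus independent, each with probability $p\le e^{-x}/2$, where $x=n\varepsilon^2/32\ge1/128$. On this range, $4p(1-p)\le2e^{-x}-e^{-2x}\le e^{-c'x}$ for an absolute constant $c'>0$. Chernoff's bound gives
$$\mathbb E_\sigma\mathbf Q_\sigma(A_\sigma)\le(4p(1-p))^{k/2}\le e^{-c'kx/2}.$$

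**Step 3: conclusion.** Average Definition 1 over $\sigma$ and use Jensen's inequality. This gives $\frac12\le\frac14+e^{\Gamma/2-c'kx/4}$, that is, $\Gamma\ge c'kn\varepsilon^2/64-\log16$. ∎

## D Proof of Theorem 4

The test after $Y_t$ is $\mathcal F_t$-measurable, so $\hat h_t$ remains predictable.

**Step 1: the statistic tracks the error.** Fix $t_0\le t$, and let $Z_s(h)=X_s(h)\mathbf 1\{J_s\le t-s\}$. The conditional mean of $Z_s(h)$ is the expression (1) minus $b_s(h)\theta_s$, where $0\le\theta_s\le\varphi(t-s+1)$. As $\varphi$ is nonincreasing,
$$\sum_s\theta_s^2\le\sum_{j\le L}\frac{B^\star}j+T\,\frac{B^\star}L\le2B^\star H .$$

Take $\gamma=1/72$ and write $b=b_s(h)$. By (M),
$$\log\mathbb E_se^{\gamma Z_s(h)}\le\gamma\big(|b|(|e_s|+\theta_s)-\tfrac18b^2\big)\le4\gamma(e_s^2+\theta_s^2).$$
For $h^\circ$, we use (M), (4) and $|b|\theta_s\le b^2/32+8\theta_s^2$ to get
$$\log\mathbb E_se^{-\gamma Z_s(h^\circ)}\le-\gamma\big(\tfrac18e_s^2-\tfrac1T-8\theta_s^2\big).$$

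Apply (V) with $x=H$ to the first bound, for each $h$, and with $x=\ell$ to the second. Outside an event of probability $2T^2e^{-\ell}\le\delta/2$, all pairs $t_0\le t$ satisfy
$$\tfrac18\sum_{s=t_0}^te_s^2-89B^\star H\ \le\ V(t_0,t)\ \le\ 4\sum_{s=t_0}^te_s^2+80B^\star H.\tag{8}$$

**Step 2: the doubling stops.** Consider the first run with $B\ge B^\star$, if there is one. It begins after a stopping time, so Theorem 1 applies to it. Outside an event of probability $\delta/2$, its squared errors sum to at most $2^{15}BH\ell$. By (8), its statistic then stays below $2^{17}BH\ell+80BH\le2^{18}BH\ell$, and the run is never interrupted.

Hence the values of $B$ that are used sum to at most $4B^\star$. Since $B^\star\le T$, there are at most $2+\log_2T\le\ell$ runs.

**Step 3: conclusion.** Within a run, the test does not fire before the last round. By (8) and $e_t^2\le1$, the squared errors of a run with parameter $B$ sum to at most $8(2^{18}BH\ell+89B^\star H)+1$. Summing over the runs gives
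$$\sum_te_t^2\le(2^{23}+713)B^\star H\ell\le2^{24}B^\star H\ell ,$$
and Lemma 1 concludes. ∎

## E Proof of Theorem 5

### Part (a)

Realize the game by giving each arm four independent i.i.d. sequences, independent of the seeds. They contain the labels of its successive conversions, the delays of its probe conversions, the delays of its test conversions, and the filter's coins.

Let $\xi'_{i,j}$ indicate that the $j$-th conversion of arm $i$ would be forwarded if the condition $s_k\le t-k$ were ignored. These bits are functions of the four sequences of arm $i$ only.

**Step 1: the idealized bits.** Fix an arm with CDF $\tau$, and let $g=\tau(m)$. The $U_k$ depend only on the probe delays. They are independent, with means $g_k=g/\tau(m+k)$, and $0\le g_k-g\le\varphi(k)$.

Let $\mathcal G_j$ be generated by the labels, test delays and coins of the first $j$ conversions, together with those $U_k$ that these conversions have used. Suppose that $k-1$ of the first $j-1$ conversions are prompt tests. Then $\tilde h_k$ is known given $\mathcal G_{j-1}$, while $U_k$ is still fresh. Thus
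$$\mathbb P(\xi'_j=1\mid\mathcal G_{j-1})=\frac{g\tilde h_k(2-\tilde h_kg_k)}{16}=\frac{1-(1-g\tilde h_k)^2-g\tilde h_k^2(g_k-g)}{16}.\tag{9}$$

By Cauchy–Schwarz, $\frac1k\sum_{j\le k}\varphi(j)=O(k^{-1/2})$. Hoeffding's inequality and the Borel–Cantelli lemma then give $(1-g\tilde h_k)^2=O(\log(2k)/k)$ almost surely. So (9) differs from $1/16$ by $O(d_k)$, where $d_k=\log(2k)/k+\varphi(k)$ is square-summable.

Each value of $k$ is in force for a geometric number $n_k$ of conversions, with mean $4/g\le8$. Hence $\sum_kn_kd_k^2$ has a finite mean. The sum $\chi$ associated with the bits $\xi'_j$ is therefore almost surely finite.

Apply Lemma 1 to this sequence of bits, with $C\equiv1$, and let $\Gamma\to\infty$. The law of the sequence is absolutely continuous with respect to i.i.d. Bernoulli$(1/16)$ bits. By independence across arms, the law of $(\text{seeds},\xi')$ is absolutely continuous with respect to the law $\nu$ under which all bits are i.i.d. Bernoulli$(1/16)$ and independent of the seeds.

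**Step 2: the actual bits.** Each $U_k$ consumes a geometric number of probe conversions, with mean at most $2$. By the strong law of large numbers, $U_k$ comes from a conversion of index at most $(8/3+o(1))k$. The $k$-th prompt test has index at least $(4-o(1))k$. Distinct conversions occupy distinct rounds, so $s_k\le t-k$ holds for all large $k$.

Let $\xi$ be the array of actual bits, with $\xi_{i,j}=\xi'_{i,j}$ for conversions that never occur. We have shown that $\xi$ and $\xi'$ almost surely differ in finitely many entries.

**Step 3: conclusion.** The trajectory is a measurable function $F(\text{seeds},\xi)$, and $\mathbf Q$ is the image of $\nu$ under $F$. Suppose that $\mathbf Q(A)=0$, so that $F^{-1}(A)$ is $\nu$-null.

Flipping a fixed finite set of bits preserves $\nu$-null sets, and there are countably many such flips. The points that can be brought into $F^{-1}(A)$ by finitely many flips thus form a $\nu$-null set. By Step 1, $(\text{seeds},\xi')$ almost surely avoids this set. By Step 2, $\mathbf P(A)=0$. ∎

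### Part (b)

**Step 1: the instances.** By Cauchy condensation, replacing $\bar\varphi(j)$ with $\min\{\bar\varphi(j),j^{-1/2},1/2\}$ keeps the series divergent, so we make this replacement. For $k\ge1$, let
$$c_k=\tfrac12\big(\bar\varphi(2^k)-\bar\varphi(2^{k+1})\big),\qquad y_k=2^{k/2}c_k\le\tfrac12 .$$
The sequence $2^{k/2}\bar\varphi(2^k)=2\sum_{j\ge k}2^{-(j-k)/2}y_j$ is not square-summable. Convolution with a summable sequence preserves square-summability, so $M_n=\sum_{k\le n}y_k^2\to\infty$.

Draw independent fair bits $\sigma_k$, and put $\epsilon_k=2\sigma_k-1$. The outcomes are Bernoulli with mean $\mu=\frac12+\sum_k\sigma_kc_k\le\frac34$. The delay is $0$ with probability $1/(2\mu)$, and $m+2^k$ with probability $\sigma_kc_k/\mu$. Then
$$\varphi(j)\le2\sum_{k:\,2^k\ge j}c_k\le\bar\varphi(j)\le\tfrac12 .$$

A round is reported at lag $0$ with probability $1/2$, and at lag $m+2^j$ with probability $\sigma_jc_j$. The law of the reports received by the end of round $2^k+m$ therefore depends only on $\sigma_1,\dots,\sigma_{k-1}$. So, in the censored game, $\epsilon_k$ is independent of the $\sigma$-field $\mathcal G_k$ generated by these bits and $Y_1,\dots,Y_{2^k}$.

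**Step 2: the thinned game.** Let
$$Z_k=2^{-k/2}\sum_{2^{k-1}<t\le2^k}(Y_t-\rho\mu).$$
Given $\sigma$, in the thinned game the $Z_k$ are independent and centered, with variance at most $1$. Hence, in probability,
$$\frac1{M_n}\sum_{k\le n}y_k\epsilon_kZ_k\to0,\qquad\frac1{M_n^{3/2}}\sum_{k\le n}y_k^2Z_k^2\to0.\tag{10}$$
Suppose that $\mathbf P_\sigma\ll\mathbf Q_\sigma$ for every $\sigma$. The same then holds for the joint laws of $(\sigma,Y)$. Absolute continuity preserves convergence in probability, so (10) also holds in the censored game.

**Step 3: the contradiction.** Expanding $\mu$ gives
$$Z_k=V_k-\frac\rho4\,(y_k\epsilon_k+R_k),\qquad R_k=\sum_{j>k}2^{-(j-k)/2}y_j\epsilon_j ,$$
where $V_k$ is $\mathcal G_k$-measurable, $|R_k|\le2$ and $|V_k-Z_k|\le1$.

In the censored game, $\sum_{k\le n}y_kV_k\epsilon_k$ is a martingale. By (10), its predictable variation $\sum_{k\le n}y_k^2V_k^2$ is at most $M_n^{3/2}$ with probability tending to one. Stopping before this level is exceeded and applying Chebyshev's inequality shows that the martingale is $o(M_n)$ in probability.

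The variables $y_k\epsilon_kR_k$ are centered and orthogonal, so their sum has variance at most $4M_n$. It is also $o(M_n)$ in probability. Therefore $M_n^{-1}\sum_{k\le n}y_k\epsilon_kZ_k\to-\rho/4$, which contradicts (10). ∎

## F Proofs of Theorem 6 and Corollary 2

### Theorem 6

Write $g_i=\tau_i(m)$ and $L'=\lceil T/k\rceil$. Let $n_t(i)$ be the true number of conversions of arm $i$ before round $t$. The excess delays of the successive conversions of arm $i$ form an i.i.d. sequence $J_{i,1},J_{i,2},\dots$.

**Step 1: the game seen by the base learner.** In each round, draw a delay and a filter coin for every arm, played or not. Let $\tilde r_t(i)$ be the output that playing arm $i$ would produce. The vector $\tilde r_t$ depends only on earlier actions and on randomness external to the base learner, so it defines an adaptive adversary. Its conditional mean is $r_t(i)g_i\hat h_t(i)/2$. Since $g_ih^\star(i)=1$, the guarantee of the base learner gives
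$$\mathbb E\sum_t\big(r_t(\pi_t)-r_t(a_t)\big)\le2R_0+\mathbb E\sum_t\big(h^\star(\pi_t)-\hat h_t(\pi_t)\big)_++\mathbb E\sum_tN_t\big(\hat h_t(a_t)-h^\star(a_t)\big)_+ .\tag{11}$$

**Step 2: the favorable event.** Consider the event that, for all $i$ and all $n\le T$, the first $n$ conversions of arm $i$ satisfy two conditions:

- the number of prompt ones is within $\sqrt{n\ell'}$ of $g_in$;
- at most $n\varphi(L')+\sqrt{n\ell'}$ of them have excess delay above $L'$.

By Hoeffding's inequality, this event fails with probability at most $3KTe^{-2\ell'}\le1/T$. Its failure contributes at most $2$ to (11).

On this event, fix $t$ and $i$, and write $n,u,v$ for the three counts. Let $o_t(i)$ be the number of these $n$ conversions that have excess delay at most $L'$ and are unreported at the end of round $t+m$.

If $n<16\ell'$, then (2) gives $\hat h_t(i)=2$. If $n\ge16\ell'$, then $u\ge n/4$, and
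$$\Big|\frac nu-h^\star(i)\Big|\le\frac{2\sqrt{n\ell'}}u\le4\sqrt{\frac{\ell'}u},\qquad0\le\frac{n-v}u\le4\varphi(L')+2\sqrt{\frac{\ell'}u}+\frac{4o_t(i)}n .$$
In both cases,
$$-4\varphi(L')-\frac{4o_t(i)}{n\vee1}\ \le\ \hat h_t(i)-h^\star(i)\ \le\ 20\sqrt{\frac{\ell'}{n\vee1}}.\tag{12}$$

**Step 3: conclusion.** Each conversion increases the count of its arm by one. By (12) and Cauchy–Schwarz, the last sum in (11) is at most $40\sqrt{KT\ell'}$.

The $q$-th conversion of arm $i$ is counted in $o_t(i)$ for at most $(J_{i,q})_+\wedge L'$ rounds, and $n_t(i)\ge q$ in these rounds. Hence
$$\mathbb E\sum_t\frac{o_t(i)}{n_t(i)\vee1}\le\sum_{q\le T}\frac{\mathbb E[(J_{i,q})_+\wedge L']}q\le(1+\log T)\sum_{j\le L'}\varphi(j).$$
We sum this over the at most $k$ arms of $\pi$, and use $T\varphi(L')\le k\sum_{j\le L'}\varphi(j)$. The favorable event thus contributes at most $4(2+\log T)k\sum_{j\le L'}\varphi(j)$ to the middle term of (11). ∎

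### Corollary 2

**Upper bound.** There are at most $(KT)^S$ sequences with at most $S$ pieces, and each uses at most $k=S\wedge K$ arms. Over $n$ rounds with $M$ experts, one of them uniform, Exp4 has expected regret $O(\sqrt{Kn\log M})$ with respect to each expert, also against adaptive adversaries (Auer et al., 2002). Interleaving $m+1$ copies gives $R_0=O(\sqrt{mSKT\log(KT)})$.

The quantity $k\sum_{j\le\lceil T/k\rceil}j^{-\alpha}$ is $O(k^\alpha T^{1-\alpha})$ for $\alpha<1$. For $\alpha\ge1$ it is $O(k\log T)$, which is $\widetilde O(\sqrt{SKT})$. Theorem 6 gives the upper bound.

**Lower bound.** Without delays, the randomized instance of Auer et al. (2002) forces regret $\Omega(\sqrt{Kn})$ over $n\ge K$ rounds. Concatenating $S$ independent copies gives $\Omega(\sqrt{SKT})$.

For the second term, let $k'=S\wedge\lfloor K/2\rfloor$, $n=\lfloor T/k'\rfloor$ and $\varepsilon=\frac12\wedge n^{-\alpha}$. Give each of $k'$ blocks of $n$ rounds its own pair of arms. All rewards are zero except those of a pair during its block. There the two arms are those of Appendix C, one of each kind, in a uniformly random order.

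Nothing observed before the end of a block depends on its order. In each round of the block, the learner therefore plays the better arm with probability at most $1/2$, and otherwise loses at least $\varepsilon/2$ in expectation. Its expected regret against the sequence of better arms is at least
$$k'n\varepsilon/4\ \ge\ T\varepsilon/8\ =\ \Omega\big((S\wedge K)^\alpha T^{1-\alpha}\big).$$
By averaging, some fixed table of rewards and assignment of delays forces this regret. ∎
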